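# Optimal Partitions for Block Matrix Multiplication: Sharp Spectral-Norm Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niu and Li approximate a matrix product by sampling outer products independently inside the blocks of a given partition, with optimized probabilities and sample sizes. We determine how much their algorithm can gain in the worst case when the partition is optimized too. Let the factors have spectral norm at most one and outer dimensions at most $d$, and let $c$ outer products be sampled. For each fixed integer $t\ge1$, as $d\to\infty$ with $d^t\log d\ll c\ll d^{t+1}$, the worst-case expected spectral error of the best design is
$$(1+o(1))\sqrt{\frac{d\log d}{2tc}}.$$
Standard sampling without blocks gives $(1+o(1))\sqrt{2d\log d/c}$. In these ranges, therefore, the best partition divides the squared error by exactly $4t$ and does not remove the logarithm. The lower bound is an explicit example that covers all partitions, probabilities and sample sizes. The upper bound is an existence result, with no claim on running time. In the Frobenius norm, $e^{o(d)}$ blocks improve the worst case only by a factor $1+o(1)$.

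## 1. Introduction

The product of $M\in\mathbb R^{m\times n}$ and $N\in\mathbb R^{n\times p}$ is the sum of the outer products $M^{(i)}N_{(i)}$, where $M^{(i)}$ is the $i$-th column of $M$ and $N_{(i)}$ is the $i$-th row of $N$. For large $n$, this sum can be estimated from a random sample of its terms.

After the early work of Cohen and Lewis [1], Drineas et al. [2] drew $c$ terms independently with probabilities proportional to $\|M^{(i)}\|_2\|N_{(i)}\|_2$. Their mean squared Frobenius error is at most $\|M\|_F^2\|N\|_F^2/c$. The spectral error was studied by Rudelson and Vershynin [3] for $N=M^T$. For general factors, the standard probabilities [4, Section 6.4] are proportional to
$$w_i=\tfrac12\big(\|M^{(i)}\|_2^2+\|N_{(i)}\|_2^2\big),\qquad i=1,\dots,n. \tag{1}$$
When $m,p\le d$, $\|M\|_2,\|N\|_2\le1$ and $c\ge d\log d$, they give spectral error $O(\sqrt{d\log d/c})$.

Wu [5] and Charalambides et al. [6] sampled whole blocks of terms. In 2021, Niu and Li [7] proposed sampling inside every block, as in Algorithm 1. For a given partition, they found the probabilities and sample sizes that minimize the mean squared Frobenius error, which is the A-optimal criterion.

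> **Algorithm 1.** Sampling inside blocks [7]
>
> **Input:** $M$, $N$, a partition $I_1,\dots,I_K$ of $\{1,\dots,n\}$, numbers $p_i>0$ with sum one on each block, and integers $c_k\ge1$ with $\sum_kc_k\le c$.
>
> 1. For each $k$, draw $i_{k1},\dots,i_{kc_k}$ from $I_k$ with probabilities $p_i$. All draws are independent.
> 2. Return $\displaystyle CD=\sum_{k=1}^K\sum_{l=1}^{c_k}\frac{M^{(i_{kl})}N_{(i_{kl})}}{c_k\,p_{i_{kl}}}$.

The partition, probabilities and sample sizes together will be called a *design of size $c$*.

The partition can matter a great deal. The usual example for the factor $\log d$ consists of repeated coordinate vectors, and $d$ blocks reduce its error to zero. Shimizu et al. [8] used pivotal sampling, a relative of stratification, to remove the logarithm in univariate polynomial regression. For general matrices their bound matches that of independent sampling. Batson et al. [9] and Cohen et al. [10] removed the logarithm for all matrices, but with deterministic selections that lie outside Algorithm 1. We know of no earlier result deciding whether a well-chosen partition removes the logarithm, or improves the worst case at all.

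This paper answers both questions. The logarithm remains, and the worst-case squared error improves by a factor that climbs in steps: $4$ when $d\log d\ll c\ll d^2$, then $8$ when $d^2\log d\ll c\ll d^3$, and so on.

Section 2 sets up the criterion and states the main theorem. Section 3 constructs the partition and bounds its error. Section 4 gives the matching example, and Section 5 concludes. A Gaussian moment estimate is proved in Appendix A.

## 2. Randomized Algorithm and Optimal Partition Criterion

Logarithms are natural, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product, and $C_0$ denotes absolute constants. We write $Y^{\otimes2}$ for the operator $B\mapsto\langle B,Y\rangle Y$. After padding with zeros we may assume $m=p=d\ge2$. Indices with $w_i=0$ are deleted. Two conditions will be used.

**Condition 1.** $\|M\|_2,\|N\|_2\le1$ and $\|M\|_F^2,\|N\|_F^2\le r$, where $1\le r\le d$.

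**Condition 2.** The integer $t\ge1$ is fixed, $d\to\infty$, $c/(d^t\log d)\to\infty$ and $c/d^{t+1}\to0$.

Condition 1 always holds with $r=d$ after scaling. Put
$$u_i=M^{(i)}/\sqrt{w_i},\qquad v_i=N_{(i)}^T/\sqrt{w_i},\qquad X_i=u_iv_i^T.$$
Then $MN=\sum_iw_iX_i$, and Condition 1 gives
$$\sum_iw_i\le r,\quad \|u_i\|_2^2+\|v_i\|_2^2=2,\quad \|X_i\|_F\le1,\quad \sum_iw_iu_iu_i^T\preceq I,\quad\sum_iw_iv_iv_i^T\preceq I. \tag{2}$$
The *weight* of a set $H$ of indices is $w(H)=\sum_{i\in H}w_i$. For a partition, define
$$W_k=w(I_k),\qquad \bar X_k=\frac1{W_k}\sum_{i\in I_k}w_iX_i,\qquad R=\sum_{k=1}^K\sum_{i\in I_k}w_i(X_i-\bar X_k)^{\otimes2}.$$
Replacing the means $\bar X_k$ by other centres can only increase $R$ in the semidefinite order.

**Lemma 1.** *Assume Condition 1.*

*(a) Every $B$ of rank at most one satisfies $\sum_iw_i|\langle B,X_i\rangle|\le\|B\|_F$.*

*(b) $R\preceq\sum_iw_iX_i^{\otimes2}\preceq I$.*

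*(c) If $K<c$ and $\alpha=r/(c-K)$, then*
$$p_i=w_i/W_k\quad(i\in I_k),\qquad c_k=\lceil W_k/\alpha\rceil \tag{3}$$
*define a design of size $c$. Each sampled term has Frobenius norm at most $\alpha$, and $\operatorname{Var}\langle B,CD\rangle\le\alpha\langle B,RB\rangle$ for all $B$.*

**Proof.** Part (a) follows from (2) and the Cauchy–Schwarz inequality. The nonzero eigenvalues of $\sum_iw_iX_i^{\otimes2}$ are those of the matrix $(w_j\langle X_i,X_j\rangle)_{ij}$. Its absolute row sums are at most one by (a), which gives (b).

For (c), we have $\sum_kc_k\le r/\alpha+K=c$. A term drawn from block $k$ is $(W_k/c_k)X_i$ with $W_k/c_k\le\alpha$, and
$$\operatorname{Var}\langle B,CD\rangle=\sum_k\frac{W_k}{c_k}\sum_{i\in I_k}w_i\langle B,X_i-\bar X_k\rangle^2.\qquad\square$$

We first show that the choice of partition has almost no worst-case effect under the A-optimal criterion.

**Theorem 2.** *There are nonzero $M,N$ with $m=p=d$ such that every design of size $c$ with $K$ blocks satisfies*
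$$\mathrm E\|MN-CD\|_F^2\ge\Big(1-\frac{2e(1+2\log K)^2}{d^2}\Big)\frac{\|M\|_F^2\|N\|_F^2}{c}.$$

**Proof.** Let $(M^{(i)},N_{(i)}^T)$ run over all pairs $(x,y)$ of sign vectors, scaled so that $\|M\|_F=\|N\|_F=1$. Then $w_i=4^{-d}$ and $X_i=xy^T/d$. By [7, Theorem 3], the error is at least
$$\frac1c\Big(\sum_kW_k\sqrt{1-\|\bar X_k\|_F^2}\Big)^2\ge\frac1c\Big(1-2\sum_kW_k\|\bar X_k\|_F^2\Big).$$
For $q\ge2$, hypercontractivity [11, Theorem 9.21] gives $\|x^TBy\|_{L^q}\le(q-1)\|B\|_F$. Hölder's inequality then gives $\|\bar X_k\|_F\le W_k^{-1/q}(q-1)/d$. Take $q=2+2\log K$ and use $\sum_kW_k^{1-2/q}\le K^{2/q}\le e$. $\square$

The spectral norm behaves differently. Define
$$\mathcal E(d,c)=\sup_{M,N}\ \inf_{\text{designs of size }c}\ \mathrm E\|MN-CD\|_2,$$
where the supremum is over all $n$ and all factors with $m,p\le d$ and $\|M\|_2,\|N\|_2\le1$. The design may depend on $M$ and $N$ in any way.

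**Theorem 3.** *Under Condition 2,*
$$\mathcal E(d,c)=(1+o(1))\sqrt{\frac{d\log d}{2tc}}.$$

**Proof.** Combine Theorem 8, taken with $r=d$, and Theorem 10. $\square$

**Remark 1.** Take one block, the probabilities (1), and $c\gg d\log d$. The proof of Theorem 8, using only $R\preceq I$, bounds the error by $(1+o(1))\sqrt{2d\log d/c}$. Repeated coordinate vectors attain this value, by the maximum-load estimate for $c$ balls in $d$ bins [12]. So the gain in squared error under Condition 2 is exactly $4t$.

For instance, let $\varepsilon\to0$ with $\varepsilon^2d/\log d\to\infty$. The best partition lowers the worst-case sample size for expected error $\varepsilon$ from $(2+o(1))d\log d/\varepsilon^2$ to $(\frac12+o(1))d\log d/\varepsilon^2$.

**Remark 2.** The following picture motivates both proofs. Slightly more than $d^t$ blocks suffice to record $t$ coordinates of each column. A coordinate holding a share $a\le1/t$ of the squared length can be recorded with probability $ta$. It then leaves a variance proportional to $a(1-ta)$. The largest value of this expression is $1/(4t)$, attained by columns with $2t$ entries of equal size.

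## 3. Construction of the Optimal Partition

General matrices have no preferred coordinates. We therefore describe each outer product by at most $t$ others that are correlated with it, called its *pivots*. Condition 1 is assumed throughout this section.

### 3.1. Partition with Random Labels

Fix $0<\eta\le1/3$, and put
$$\kappa_{ij}=|\langle X_i,X_j\rangle|\le1,\qquad \nu_i(j)=w_j\kappa_{ij}.$$
By Lemma 1(a), each measure $\nu_i$ has total mass at most one. Also $w_i\nu_i(j)=w_j\nu_j(i)$. Drawing a pivot from $\nu_i$ is modelled on the "pretty good measurement" of [13].

**Lemma 4.** *There is $L=L(\eta)$ such that, for each $j$, some map $z_j$ from indices to matrices takes at most $L$ values and satisfies*
$$\sum_i\nu_j(i)\langle B,X_i-z_j(i)\rangle^2\le4\eta^{10}\qquad\text{whenever }\|B\|_F\le1.$$

**Proof.** The operator $\sum_i\nu_j(i)X_i^{\otimes2}$ has trace at most one. Its eigenvectors with eigenvalue above $\eta^{10}$ thus span a space of dimension at most $\eta^{-10}$. Define $z_j(i)$ by projecting $X_i$ onto this space and rounding to an $\eta^5$-net of its unit ball. Each of the two operations changes the function $i\mapsto\langle B,X_i\rangle$ by at most $\eta^5$ in $L^2(\nu_j)$. $\square$

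The next lemma gives index $i$ a random label $\ell$, with probability $\pi_{i\ell}$. Its greedy step follows an idea from stochastic clustering [14].

**Lemma 5.** *There are a finite set of labels $\ell$, probability vectors $(\pi_{i\ell})_\ell$ and numbers $\omega_\ell>0$ such that*
$$\pi_{i\ell}\le\omega_\ell,\qquad\sum_iw_i\pi_{i\ell}\le\omega_\ell,\qquad r\le\Omega:=\sum_\ell\omega_\ell\le(t+1)(Lr/\eta)^t, \tag{4}$$
*and the following holds. Let $Q_\ell$ be the mean of the $X_i$ with weights $w_i\pi_{i\ell}$, or zero for an unused label. Put $R^\circ=\sum_{i,\ell}w_i\pi_{i\ell}(X_i-Q_\ell)^{\otimes2}$. Then every rank-one $B$ with $\|B\|_F=1$ satisfies*
$$\langle B,R^\circ B\rangle\le\frac1{4t}+13t\eta.$$

**Proof.** *Step 1: the labels.* Let $\kappa'_{jl}=\sum_iw_i\kappa_{ij}\kappa_{il}$, so that $\sum_jw_j\kappa'_{jl}\le1$. Call an ordered pair $(j,l)$ *far* if $\kappa'_{jl}<\eta^6$. Call a set $F$ of indices *$i$-tight* if
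$$\sum_{(j,l)\in F^2\text{ far}}\nu_i(j)\nu_i(l)\le\eta^3/2.$$
Subsets of $i$-tight sets are $i$-tight.

For each $i$, repeatedly choose an $i$-tight set of largest $\nu_i$-measure that is disjoint from the sets already chosen. Stop when the largest available measure is below $\eta$. This gives at most $1/\eta$ disjoint *clusters*, each of measure at least $\eta$.

Select at most $t$ clusters at random so that cluster $F$ is selected with probability $\min\{1,t\nu_i(F)\}$. Systematic sampling does this: lay intervals of these lengths end to end in $[0,t)$, and select those hit by a uniformly shifted copy of $\mathbb Z$. From each selected cluster $F$, draw one pivot $j$ with probability $\nu_i(j)/\nu_i(F)$, independently. Then
$$\Pr[j\text{ is a pivot of }i]\le t\nu_i(j). \tag{5}$$
If the pivots, in cluster order, are $j_1,\dots,j_s$, the label of $i$ is
$$\ell=\big(j_1,\dots,j_s;\ z_{j_1}(i),\dots,z_{j_s}(i)\big).$$

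Put $\omega_\ell=\prod_a(w_{j_a}/\eta)$ for $s\ge1$, and $\omega_\ell=r$ for the empty label. For $s\ge1$ we have $\pi_{i\ell}\le\prod_a(\nu_i(j_a)/\eta)\le\omega_\ell\kappa_{ij_1}$. This gives the first two inequalities in (4), which are immediate for the empty label. Summing over the labels gives the bounds on $\Omega$.

*Step 2: pivots hit a set of bounded weight.* Fix $B$ and put $b_i=\langle B,X_i\rangle$. Then $|b_i|\le1$ and $\sum_iw_i|b_i|\le1$. Define
$$H=\{i:|b_i|\ge\eta\},\qquad H'=\Big\{j:\sum_{l\in H}w_l\kappa'_{jl}\ge\eta^8/2\Big\}.$$
Markov's inequality gives $w(H)\le1/\eta$ and $w(H')\le2\eta^{-9}$.

Call $i$ *exceptional* if $H$ is not $i$-tight. Since
$$\sum_iw_i\sum_{(j,l)\in H^2\text{ far}}\nu_i(j)\nu_i(l)=\sum_{(j,l)\in H^2\text{ far}}w_jw_l\kappa'_{jl}\le\eta^4,$$
the exceptional indices have weight at most $2\eta$. We claim that every other $i$ satisfies
$$\Pr[\text{no pivot of }i\text{ lies in }H']\le(1-t\nu_i(H))_++2t\eta. \tag{6}$$

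This is trivial if $\nu_i(H)<2\eta$, so suppose $\nu_i(H)\ge2\eta$. Some cluster $F$ has $\nu_i(F\cap H)\ge\eta^2$. Otherwise the part of $H$ outside all clusters would be $i$-tight and have measure at least $\eta$, contrary to the stopping rule. Take the first such $F$. The part of $H$ outside the earlier clusters was available when $F$ was chosen, so $\nu_i(F)\ge\nu_i(H)-\eta$.

Let $j\in F\setminus H'$. The indices $l\in H$ for which $(j,l)$ is not far have weight less than $\eta^2/2$, and hence $\nu_i$-measure less than $\eta^2/2$. Thus $j$ is far from a part of $F\cap H$ of measure at least $\eta^2/2$. Tightness of $F$ now gives $\nu_i(F\setminus H')\le\eta$. By (5), a pivot lies in $F\cap H'$ with probability at least $\min\{1,t\nu_i(F)\}-t\eta$. This proves (6).

*Step 3: the variance.* Predict $b_i$ from the label as follows. If some pivot lies in $H'$, use $\langle B,z_j(i)\rangle$ for the first such pivot $j$. Otherwise use zero. The mean $\langle B,Q_\ell\rangle$ is the best predictor, so $\langle B,R^\circ B\rangle$ is at most the $w$-weighted expected squared error of this rule.

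By (5) and Lemma 4, the first case contributes at most
$$t\sum_{j\in H'}w_j\sum_i\nu_j(i)\langle B,X_i-z_j(i)\rangle^2\le8t\eta.$$
In the second case, indices outside $H$ contribute at most $\eta$, and exceptional indices at most $2\eta$. Let $S=\{i\in H:t\nu_i(H)<1\}$ and $V=\sum_{i\in S}w_ib_i^2$. By (6), the remaining indices contribute at most
$$2t\eta+V-t\sum_{i\in S}w_ib_i^2\nu_i(H).$$
By the symmetry of $\kappa$ and the inequality $b_i^2+b_j^2\ge2|b_ib_j|$,
$$\sum_{i\in S}w_ib_i^2\nu_i(H)\ge\sum_{i,j\in S}w_iw_j\kappa_{ij}|b_ib_j|\ge\Big\|\sum_{i\in S}w_ib_iX_i\Big\|_F^2\ge V^2.$$
The last step takes the inner product with $B$. Since $V-tV^2\le1/(4t)$, the lemma follows. $\square$

### 3.2. Partition with Few Blocks

We now discard most labels and assign each index to a single block.

**Theorem 6.** *For every integer $t\ge1$ and every $\gamma>0$ there is $A_0=A_0(t,\gamma)$ with the following property. Under Condition 1, some partition with $K\le A_0r^t\log d$ blocks satisfies*
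$$\langle B,RB\rangle\le\frac1{4t}+\gamma\qquad\text{for every rank-one }B\text{ with }\|B\|_F=1.$$

**Proof.** Apply Lemma 5. Put $J=\lceil C_0\eta^{-3}\Omega\log d\rceil$ and $\beta=\Omega/J$, with $C_0$ large.

We use one consequence of the matrix Bernstein inequality [4, Theorem 6.6.1] twice. Suppose that independent operators on a space of dimension $d^2$ satisfy $0\preceq Z_a\preceq4\beta I$ and $\sum_a\mathrm EZ_a\preceq2I$. Then
$$\Pr\Big[\sum_aZ_a\not\preceq\sum_a\mathrm EZ_a+\eta I\Big]\le d^2e^{-\eta^2/(20\beta)}\le\tfrac14. \tag{7}$$

Draw labels $\ell_1,\dots,\ell_J$ independently with probabilities $\omega_\ell/\Omega$, and set
$$\pi'_{ia}=\beta\pi_{i\ell_a}/\omega_{\ell_a},\qquad s_i=\sum_a\pi'_{ia},\qquad Z_a=\sum_iw_i\pi'_{ia}(X_i-Q_{\ell_a})^{\otimes2}.$$
By (4), $Z_a\preceq4\beta I$. Moreover $\sum_a\mathrm EZ_a=R^\circ\preceq\sum_iw_iX_i^{\otimes2}\preceq I$. So (7) gives $\sum_aZ_a\preceq R^\circ+\eta I$ with probability at least $3/4$.

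Each $s_i$ has mean one and is a sum of independent terms in $[0,\beta]$. The Chernoff bound gives
$$\Pr[s_i<1-\eta]\le e^{-\eta^2/(2\beta)}\le\eta/(4d).$$
Hence, with probability at least $3/4$, the indices with $s_i<1-\eta$ have weight at most $\eta$. Fix labels for which both events occur, and form blocks of three kinds.

1. The indices with $s_i<1-\eta$ form one block. It contributes at most $\eta I$ to $R$.
2. Every other index with $w_i>\beta$ forms a block by itself and contributes nothing. There are at most $r/\beta\le J$ such indices.
3. Each remaining index $i$ independently joins block $a(i)\in\{1,\dots,J\}$, where $\Pr[a(i)=a]=\pi'_{ia}/s_i$.

For indices of the third kind, the operators $w_i(X_i-Q_{\ell_{a(i)}})^{\otimes2}$ are independent and at most $4\beta I$. Their expectations sum to at most $(R^\circ+\eta I)/(1-\eta)\preceq2I$. By (7), some assignment gives
$$R\preceq\frac{R^\circ+\eta I}{1-\eta}+2\eta I,\qquad K\le2J+1.$$
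Choose $\eta$ small in terms of $t$ and $\gamma$. $\square$

### 3.3. Probability Error Bound

Theorem 6 controls the variance of each bilinear form of $CD$. The matrix Bernstein inequality involves a larger variance parameter and would lose the gain. We use the following estimate instead. Bounds of a similar shape are known for independent entries [15], and related refinements appear in [16]. Here $\overline{\operatorname{tr}}$ is the trace divided by the order of the matrix.

**Lemma 7.** *Let $G=\sum_jg_jA_j$, with real symmetric $A_j$ and independent standard Gaussian $g_j$. Put $\sigma_*=\max_{\|h\|_2\le1}\|\sum_jh_jA_j\|_2$. Suppose that finitely many unit vectors $a_i$ and numbers $\lambda_i\ge0$ satisfy*
$$\sum_i\lambda_ia_ia_i^T\preceq\sigma^2I,\qquad \mathrm E\langle B,G\rangle^2\le\sum_i\lambda_i(a_i^TBa_i)^2\quad\text{for all symmetric }B. \tag{8}$$
*Then $\mathrm EG^2\preceq\sigma^2I$, and for every integer $P\ge1$,*
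$$\big(\mathrm E\,\overline{\operatorname{tr}}\,G^{2P}\big)^{1/(2P)}\le\sigma_*\sqrt{2P/e}+C_0\sigma P^{1/4}.$$

**Proof.** See Appendix A. $\square$

We also need the moment universality theorem of Brailovskaya and van Handel [17, Section 2.2.2]. Let $Z$ be a sum of independent centred symmetric matrices, each of spectral norm at most $\rho$. Let $G$ be the centred Gaussian matrix with the same covariance. Then, for every integer $P\ge1$,
$$\Big|\big(\mathrm E\,\overline{\operatorname{tr}}\,Z^{2P}\big)^{1/(2P)}-\big(\mathrm E\,\overline{\operatorname{tr}}\,G^{2P}\big)^{1/(2P)}\Big|\le C_0\big(\rho^{1/3}\|\mathrm EZ^2\|_2^{1/3}P^{2/3}+\rho P\big). \tag{9}$$

**Theorem 8.** *For every integer $t\ge1$ and all $\gamma,\delta\in(0,1)$ there is $A=A(t,\gamma,\delta)$ with the following property. If Condition 1 holds, $d\ge A$ and $c\ge Ar^t\log d$, then some partition, used with (3), gives*
$$\|MN-CD\|_2\le(1+\gamma)\sqrt{\frac{r\log d}{2tc}}$$
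*both in expectation and with probability at least $1-\delta$.*

**Proof.** Take the partition of Theorem 6 with a small parameter $\gamma'$. Then $K/c\le A_0/A$, so $\alpha c/r$ tends to one as $A$ grows.

Write $\mathcal H(Y)=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}$ and $Z=\mathcal H(CD-MN)$. By Lemma 1(c), the centred summands of $Z$ have norm at most $2\alpha$. The Gaussian model $G$ of $Z$ has
$$\sigma_*^2=\max_{\|x\|_2=\|y\|_2=1}\operatorname{Var}(x^TCDy)\le\alpha\Big(\frac1{4t}+\gamma'\Big).$$

To check (8), define for each $X_i\ne0$
$$a_{i\pm}=\frac1{\sqrt2}\begin{pmatrix}u_i/\|u_i\|_2\\ \pm v_i/\|v_i\|_2\end{pmatrix},\qquad\lambda_{i\pm}=2\alpha w_i\|X_i\|_F^2.$$
Then $\mathcal H(X_i)=\|X_i\|_F(a_{i+}a_{i+}^T-a_{i-}a_{i-}^T)$. By Lemma 1(b) and (c),
$$\mathrm E\langle B,G\rangle^2\le\alpha\sum_iw_i\langle B,\mathcal H(X_i)\rangle^2\le\sum_{i,\pm}\lambda_{i\pm}(a_{i\pm}^TBa_{i\pm})^2.$$
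By (2),
$$\sum_{i,\pm}\lambda_{i\pm}a_{i\pm}a_{i\pm}^T=2\alpha\operatorname{diag}\Big(\sum_iw_i\|v_i\|_2^2u_iu_i^T,\ \sum_iw_i\|u_i\|_2^2v_iv_i^T\Big)\preceq4\alpha I.$$
Thus Lemma 7 applies with $\sigma^2=4\alpha$.

Take $P=\lceil\log2d\rceil$, so that $(2d)^{1/(2P)}\le\sqrt e$. Lemma 7 and (9) give
$$\big(\mathrm E\|Z\|_2^{2P}\big)^{1/(2P)}\le\sqrt{2\alpha P}\,\Big[\Big(\frac1{4t}+\gamma'\Big)^{1/2}+C_0\big(P^{-1/4}+(\alpha P)^{1/6}+(\alpha P)^{1/2}\big)\Big].$$
Here $P\ge\log A$ and $\alpha P=O(1/A)$. The left side bounds the expected error. By Markov's inequality, the error exceeds $\delta^{-1/(2P)}$ times the left side with probability at most $\delta$. Choose $\gamma'$ small and then $A$ large. $\square$

**Remark 3.** For $N=M^T$, (3) consists of the optimal probabilities of [7] and, up to scaling and rounding, its inexpensive sample sizes $\hat c_k$. With the right partition, the costlier A-optimal sample sizes are therefore not needed to attain Theorem 3.

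## 4. Lower Bound for All Partitions

Fix $t\ge1$ and put $s=2t$. Let $x_1,\dots,x_n$ be all vectors in $\{0,\pm1\}^d$ with exactly $s$ nonzero entries, so that $n=2^s\binom ds$. Set
$$M^{(i)}=\sqrt{\frac d{sn}}\;x_i,\qquad N=M^T. \tag{10}$$
By symmetry $MN=I$, and hence $\|M\|_2=\|N\|_2=1$.

Arbitrary probabilities can produce very unequal terms. The next lemma handles this by the random-chain form of Erdős's Littlewood–Offord argument [18, 19].

**Lemma 9.** *Let $y_1,\dots,y_k\ge0$ have average $\bar y$. Let $\xi_1,\dots,\xi_k$ be independent Bernoulli variables with mean $\rho\le1/2$, and put $T=\sum_l\xi_l$. Suppose that integers $0\le a<b\le k$ satisfy $(b-a)\bar y\ge2(1+\gamma)\varepsilon$, where $\varepsilon>0$ and $0<\gamma\le1$. Then, for every real $z$,*
$$\Pr\Big[\Big|\sum_ly_l\xi_l-z\Big|>\varepsilon\Big]\ge\frac{\gamma^2}8\min\{\rho,\ \Pr[T\le a],\ \Pr[T\ge b]\}.$$

**Proof.** If some $y_l>2\varepsilon$, condition on the other variables. At least one value of $\xi_l$ produces the event, so its probability is at least $\rho$.

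Otherwise, order the $y_l$ uniformly at random, independently of $T$, and let $S_0,\dots,S_k$ be the partial sums. Then $S_T$ has the law of $\sum_ly_l\xi_l$. The difference $S_b-S_a$ has mean $\mu=(b-a)\bar y$. As the sum of a sample without replacement, it has variance at most $2\varepsilon\mu\le\mu^2$. The Paley–Zygmund inequality gives
$$\Pr[S_b-S_a>2\varepsilon]\ge\tfrac12\Big(\frac\gamma{1+\gamma}\Big)^2\ge\frac{\gamma^2}8.$$
For such an ordering, either $S_a<z-\varepsilon$ or $S_b>z+\varepsilon$. The claim follows because the partial sums are nondecreasing. $\square$

**Theorem 10.** *Fix $t\ge1$ and $0<\gamma<1/8$. Let $d\to\infty$ with $c/(d\log d)\to\infty$ and $c/d^{t+1}\to0$. For the matrices (10), uniformly over all designs of size $c$,*
$$\Pr\Big[\|MN-CD\|_2\le(1-8\gamma)\sqrt{\frac{d\log d}{2tc}}\Big]\to0.$$

**Proof.** Denote the threshold by $\varepsilon$, and note that $\varepsilon\to0$. Draw number $\tau$ contributes a matrix $Y_\tau xx^T$, where $Y_\tau\ge0$ and $x$ has a support $e_\tau$ of size $s$. There are at most $c$ draws, and the pairs $(Y_\tau,e_\tau)$ are independent. Every outer product has expected total coefficient one. Thus every family $\mathcal F$ of $s$-sets satisfies
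$$s\sum_\tau\mathrm E\big[Y_\tau\mathbf 1\{e_\tau\in\mathcal F\}\big]\le d\,|\mathcal F|\Big/\binom ds. \tag{11}$$
The diagonal entries of $CD$ are $Z_j=\sum_\tau Y_\tau\mathbf 1\{j\in e_\tau\}$. It suffices to show that the event $\mathcal S=\{\max_j|Z_j-1|\le\varepsilon\}$ has probability $o(1)$.

*Step 1: truncation.* On $\mathcal S$ all $Y_\tau$ are at most $2$. Replacing $Y_\tau$ by $Y_\tau\mathbf 1\{Y_\tau\le2\}$ preserves (11) and does not decrease $\Pr[\mathcal S]$. So assume $Y_\tau\le2$.

Now $\sum_jZ_j=s\sum_\tau Y_\tau$ has variance at most $2sd$. If its mean is below $(1-\gamma)d$, Chebyshev's inequality gives $\Pr[\mathcal S]=O(1/d)$. We may therefore assume that its mean is at least $(1-\gamma)d$.

*Step 2: candidates.* Let $q=\lceil1/\gamma\rceil$. Generate each draw by taking $q$ independent copies $(Y_{\tau l},e_{\tau l})$, called its *candidates*, and then selecting one uniformly. A coordinate of a candidate's support is *private* if it lies in no other candidate of the same draw. A candidate is *good* if it has at least $t$ private coordinates, and *bad* otherwise.

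With probability $1-o(1)$, the candidates satisfy
$$s\sum_{\tau,l}Y_{\tau l}\ge(1-2\gamma)qd,\qquad \sum_j\Big(\sum_{\tau,l}Y_{\tau l}\mathbf 1\{j\in e_{\tau l}\}\Big)^2\le d\log d,\qquad s\sum_{\text{bad}}Y_{\tau l}\le\gamma qd. \tag{12}$$
The first inequality follows from Chebyshev's inequality. The second follows from Markov's inequality, since each inner sum has mean at most $q$ and variance at most $2q$.

For the third, fix $\eta>0$ and let $H_\tau=\{j:\Pr[j\in e_\tau]>\eta\}$. This set has at most $s/\eta$ elements. Let $\mathcal F$ consist of the $s$-sets that meet some $H_\tau$ in more than $t$ coordinates. Then
$$|\mathcal F|\Big/\binom ds\le c\,(s/\eta)^{t+1}(s/d)^{t+1}\to0.$$
A candidate of draw $\tau$ whose support is outside $\mathcal F$ has at least $t$ coordinates outside $H_\tau$. Conditionally on this candidate, they are all private with probability at least $1-sq\eta$. By (11),
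$$\mathrm E\Big[s\sum_{\text{bad}}Y_{\tau l}\Big]\le qd\,(sq\eta+o(1)).$$
Since $\eta$ is arbitrary, this expectation is $o(d)$, and Markov's inequality applies.

From now on, fix candidates satisfying (12). Only the selections remain random.

*Step 3: many independent coordinates.* In each good candidate, mark exactly $t$ private coordinates, and give each mark the mass $Y_{\tau l}$. Since $s=2t$, the total mass is at least $(1-3\gamma)qd/2$.

Colour the coordinates with $\chi=\lceil sq/\gamma\rceil$ colours. Keep a mark at coordinate $j$ in draw $\tau$ if no other coordinate in any candidate of $\tau$ has the colour of $j$. A random colouring loses each mark with probability at most $\gamma$. Fix a colouring that keeps mass at least $(1-4\gamma)qd/2$.

Let $\mu_j$ be the mass kept at $j$. Let $k_j$ be the number of marks kept at $j$, plus $\lceil\gamma tqc/d\rceil$. For large $d$ we have $\sum_jk_j\le(1+2\gamma)tqc$. Call $j$ *rich* if
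$$\frac{\mu_j}{\sqrt{k_j}}\ge(1-6\gamma)\sqrt{\frac{qd}{4tc}}. \tag{13}$$
By the Cauchy–Schwarz inequality, the other coordinates carry mass at most
$$(1-6\gamma)\sqrt{\frac{qd}{4tc}}\,\sqrt{d(1+2\gamma)tqc}\le(1-5\gamma)\frac{qd}2.$$
So the rich coordinates carry mass at least $\gamma qd/2\ge d/2$. Since $\sum_j\mu_j^2\le d\log d$ by (12), there are at least $d/(4\log d)$ of them. Let $U$ be a set of at least $d/(4\chi\log d)$ rich coordinates of one colour.

If a draw has a kept mark at $j\in U$, exactly one of its candidates contains $j$, and none contains another element of $U$. Condition on the selections in all draws that have no kept mark in $U$. The variables $Z_j$, $j\in U$, are then independent. Up to an additive constant, each has the form in Lemma 9 with $\rho=1/q$, $k=k_j$ and $\bar y=\mu_j/k_j$, after padding with zero terms.

*Step 4: moderate deviations.* For $j\in U$, let
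$$\Delta=\sqrt{2(1-\gamma)\rho(1-\rho)k_j\log d},\qquad a=\lfloor\rho k_j-\Delta\rfloor,\qquad b=\lceil\rho k_j+\Delta\rceil.$$
The number $\rho$ is fixed, and $\min_jk_j/\log d\to\infty$. By Cramér's moderate deviation theorem [20, Section XVI.7], both binomial tails in Lemma 9 equal $d^{-1+\gamma+o(1)}$, uniformly in $j$. By (13) and $\rho\le\gamma$,
$$(b-a)\bar y\ge2(1-\gamma)(1-6\gamma)\sqrt{\frac{d\log d}{2tc}}\ge2(1+\gamma)\varepsilon.$$
For large $d$, Lemma 9 shows that each $j\in U$ has $|Z_j-1|>\varepsilon$ with conditional probability at least $d^{-1+\gamma/2}$. Therefore
$$\Pr[\mathcal S]\le o(1)+\exp\Big(-\frac{d^{\gamma/2}}{4\chi\log d}\Big)\to0.\qquad\square$$

**Remark 4.** The proof uses only three properties of Algorithm 1. There are at most $c$ independent draws, each returns a nonnegative multiple of one outer product, and every outer product has expected total coefficient one. Theorem 10 therefore also covers overlapping blocks and a separate distribution for every draw.

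## 5. Concluding Remarks

Optimizing the partition in the algorithm of Niu and Li leaves its worst-case Frobenius error asymptotically unchanged unless there are exponentially many blocks. In the spectral norm, it divides the worst-case squared error by exactly $4t$ when $d^t\log d\ll c\ll d^{t+1}$ with $t$ fixed. No choice of probabilities or sample sizes does better in these ranges.

Two questions remain open. The sharp constant is not determined in the transition ranges $d^t\lesssim c\lesssim d^t\log d$. Also, the constant $A$ in Theorem 8 is very large, and we give no fast method for finding the partition. It would be useful to know how much of the gain can be obtained at a cost below that of computing $MN$.

## Appendix A. Proof of Lemma 7

Scale so that $\sigma=1$, and write $G(h)=\sum_jh_jA_j$. A positive semidefinite quadratic form $\Psi$ on symmetric matrices is a sum of squares of linear forms. Hence (8) implies
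$$\sum_j\Psi(A_j)\le\sum_i\lambda_i\Psi(a_ia_i^T). \tag{14}$$
Taking $\Psi(Y)=\|Yx\|_2^2$ gives $\mathrm EG^2=\sum_jA_j^2\preceq I$. In particular $\sigma_*\le1$.

*Step 1: products.* Let $W$ be a product of $k$ factors, each being one of several independent copies of $G$. For a unit vector $a$,
$$\mathrm E\|Wa\|_2^2\le(2k-1)!!\le(2k)^k. \tag{15}$$
This is the standard pairing estimate, as in [21]. Wick's formula writes $\mathrm EW^TW$ as a sum over at most $(2k-1)!!$ pairings. Read the term of a pairing from right to left. Opening a pair applies the contraction $x\mapsto\sum_jA_jx\otimes e_j$, and closing it applies the adjoint on the corresponding tensor factor. So each term has norm at most one.

Inequality (15) proves the lemma for bounded $P$. Assume that $P$ is large, and put
$$q=\lceil P^{1/3}\rceil,\qquad\tau=P^{1/4},\qquad k=\lfloor\sqrt P/16\rfloor\ge q.$$

*Step 2: a short power applied to one vector.* Fix a unit vector $a$. For $0\le j<q$, define
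$$\Theta_j(g)=\sup_h\ (1+\|h\|_2)^{-j}\,\big\|G(g)^{k+1}\big(G(g)+G(h)\big)^ja\big\|_2.$$
Expand the $j$-th power into $2^j$ words. In a word with $b$ factors $G(h)$, apply the Cauchy–Schwarz inequality to the coefficients $h_{j_1}\cdots h_{j_b}$. This bounds the norm by $\|h\|_2^b$ times the root mean square obtained on replacing these factors by independent copies of $G$. Since $2(k+q)\le(\tau/2)^2$, (15) gives
$$\mathrm E\Theta_j\le2^q(\tau/2)^{k+q}=2^{-k}\tau^{k+q}.$$
For large $P$, the closed set $\mathcal G=\{g:\Theta_j(g)\le\tau^kP^{-q}\text{ for all }j<q\}$ therefore has Gaussian measure at least $1-q2^{-k}(\tau P)^q\ge1/2$.

Write any $g$ as $g_0+h$, where $g_0\in\mathcal G$ and $\|h\|_2=\varrho:=\operatorname{dist}(g,\mathcal G)$. Splitting the spectrum of $G(g_0)$ at absolute value $\tau$ gives, for every $y$,
$$\|G(g_0)y\|_2\le\tau\|y\|_2+\tau^{-k}\|G(g_0)^{k+1}y\|_2.$$
Put $y_j=G(g)^ja$ and $\phi=\tau+(\sigma_*+1/P)\varrho\ge1$. For $j<q$,
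$$\|y_{j+1}\|_2\le(\tau+\sigma_*\varrho)\|y_j\|_2+P^{-q}(1+\varrho)^j\le\phi\|y_j\|_2+\phi^j.$$
By induction, $\|y_q\|_2\le(q+1)\phi^q$.

The Gaussian isoperimetric inequality [22] gives $\Pr[\varrho>x]\le\Pr[g_1>x]$ for $x\ge0$. Hence $\mathrm E\varrho^{2P}\le\frac12(2P-1)!!\le(2P/e)^P$, and
$$\Big\|\,\|G^qa\|_2^{1/q}\Big\|_{L^{2P}}\le\zeta:=(q+1)^{1/q}\Big(\tau+(\sigma_*+1/P)\sqrt{2P/e}\Big). \tag{16}$$

*Step 3: the full moment.* Let $d_0$ be the order of $G$, let $b=2P-2$, and put $\Gamma=(\mathrm E\,\overline{\operatorname{tr}}\,G^{2P})^{1/(2P)}$. Gaussian integration by parts gives
$$\Gamma^{2P}=\mathrm E\sum_j\Psi_G(A_j),\qquad\Psi_G(Y)=\sum_{l=0}^b\overline{\operatorname{tr}}\,(YG^lYG^{b-l}).$$
The form $\Psi_G$ is positive semidefinite, being a positive multiple of the Hessian of the convex function $\operatorname{tr}G^{2P}$. Put $\mu_{i,l}=a_i^T|G|^la_i$. By (14),
$$\Gamma^{2P}\le\sum_i\frac{\lambda_i}{d_0}\sum_{l=0}^b\mathrm E[\mu_{i,l}\,\mu_{i,b-l}].$$

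For fixed $i$ and $G$, the $\mu_{i,l}$ are the moments of a probability measure on $[0,\infty)$, so they are log-convex in $l$. For the at most $4q$ values of $l$ with $\min\{l,b-l\}<2q$, use $\mu_{i,l}\mu_{i,b-l}\le\mu_{i,b}$. For the other values,
$$\mu_{i,l}\,\mu_{i,b-l}\le\mu_{i,2q}\,\mu_{i,b-2q}\le\|G^qa_i\|_2^2\,\mu_{i,b}^{1-2q/b}.$$
By Hölder's inequality and (16), the last expression has expectation at most $\zeta^{2q}(\mathrm E\mu_{i,b})^{1-2q/b}$.

From (8) we have $\sum_i\lambda_i/d_0\le1$ and $\sum_i(\lambda_i/d_0)\mathrm E\mu_{i,b}\le\mathrm E\,\overline{\operatorname{tr}}\,G^b\le\Gamma^b$. Jensen's inequality now yields
$$\Gamma^{b+2}\le4q\,\Gamma^b+2P\zeta^{2q}\,\Gamma^{b-2q}.$$
It follows that $\Gamma\le\max\{\sqrt{4q+1},\,(2P)^{1/(2q)}\zeta\}$. Finally,
$$(2P)^{1/(2q)}(q+1)^{1/q}=1+O(P^{-1/3}\log P),$$
and $\sigma_*\le1$. Therefore $\Gamma\le\sigma_*\sqrt{2P/e}+C_0P^{1/4}$. $\square$
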